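# A SPARSE HEURISTIC FOR THE MULTI-INDEX ASSIGNMENT PROBLEM AND ITS APPROXIMATION RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix $r\ge2$ and consider the axial assignment problem on an $n\times\cdots\times n$ array with $r$ indices. We study the heuristic that keeps only the $d$ cheapest entries of each hyperplane and returns the best assignment among them. For constant $d$, the following hold with probability tending to 1 as $n\to\infty$.

1. Let the costs be independent, with densities uniformly bounded above and below near zero. They need not be identically distributed. For large $d$, the heuristic is within a factor $1+O(d^{-1/(r+1)})$ of the optimum.
2. Let the costs be i.i.d. with any nonnegative distribution. For $d\ge d_0(r)$, the ratio is bounded by a constant depending only on $r$, and the kept entries contain an optimal bottleneck assignment.
3. For i.i.d. costs, the least $d$ for which the kept entries contain an assignment is asymptotic to $e^{r-1}$ as $r\to\infty$. For the random $d$-out $r$-partite hypergraph it is asymptotic to $e^{r-1}/r$.

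These results concern the quality of the solution. For $r\ge3$ we do not give a polynomial algorithm for the sparse problem.

# CHAPTER I. Introduction

Suppose that $n$ workers are to be given $n$ jobs and $n$ machines, and that every combination of a worker, a job and a machine has a cost. We must choose $n$ disjoint combinations of least total cost. This is the assignment problem with three indices. The classical problem has two.

A natural way to shrink the problem is to let each participant name its few cheapest options and to discard the rest. Lai [12] analysed a heuristic of this kind for two indices. This paper asks how much is lost, for any number of indices.

## I.1 Preliminary definitions

The vertex set $V$ consists of disjoint *parts* $V_1,\dots,V_r$, each of size $n$. A *cell* is a set with one vertex in each part, and cell $e$ has cost $c_e\ge0$. A *matching* is a set of disjoint cells. An *assignment* is a matching of size $n$, and OPT is the least total cost of an assignment. A *box of order $k$* is a set with $k$ vertices in each part.

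The hypergraph $G_d$ consists of the cells that are among the $d$ cheapest through at least one of their vertices. Ties are broken by a uniformly random ordering of the cells. In the *$d$-out hypergraph*, each vertex instead chooses $d$ distinct cells through itself uniformly at random, independently of the other vertices.

The costs are *$\Lambda$-regular* if they are independent and each has, on $[0,1/\Lambda]$, a density between $1/\Lambda$ and $\Lambda/2$. The densities may depend on the cell and on $n$. Uniform costs on $[0,1]$ are 2-regular.

An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$ with the other parameters fixed. The letter $C$, and $O(\cdot)$ in section III.5, stand for constants depending only on $r$ and $\Lambda$.

## I.2 Previous work

### I.2.1 Two indices

Walkup [19] proved that the bipartite 2-out graph has a perfect matching w.h.p., and bounded the expected optimum for uniform costs by 3. Lai [12] (see also Avis and Lai [2]) turned this argument into a heuristic with expected cost below 6. His experiments with $d=5$ gave mean relative errors under one third of a percent, far better than his bound.

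Pittel and Weishaar [17] showed that $G_3$ has a perfect matching w.h.p. and that $G_2$ does not. Aldous [1] proved that the expected optimum tends to $\pi^2/6$, and that a row uses its $k$-th cheapest entry with limiting probability $2^{-k}$.

### I.2.2 Three or more indices

The König–Hall theorem and augmenting paths are no longer available. Johansson, Kahn and Vu [10] found the threshold for perfect matchings in random hypergraphs, and Kahn [11] found the hitting time. Both results concern logarithmic degrees. Cooper, Frieze, Molloy and Reed [4] treated random regular hypergraphs of constant degree.

Devlin and Kahn [5] found perfect *fractional* matchings in $d$-out hypergraphs, with $d$ about $r^{4r}$ in the partite case. They conjectured that some constant $d$ gives a true perfect matching, and noted that it must be exponential in $r$.

### I.2.3 The assignment sum

Martin, Mézard and Rivoire [14] studied the multi-index optimum by the cavity method. Frieze and Sorkin [9] determined its order up to a factor $\log n$. Frankston, Kahn, Narayanan and Park [7, Corollary 1.8] proved that, for independent exponential costs of mean 1,

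$$\mathbb E\,\mathrm{OPT}=\Theta(n^{2-r}). \tag{1}$$

This bound does not produce an assignment in $G_d$ for any constant $d$.

## I.3 Summary

The main result is Theorem 2. For $\Lambda$-regular costs, a constant $d=O(\varepsilon^{-(r+1)})$ suffices for $G_d$ to contain w.h.p. an assignment of cost at most $(1+\varepsilon)\mathrm{OPT}$. For i.i.d. costs, Theorem 1 locates the least feasible $d$ for large $r$, and includes the partite case of the conjecture of Devlin and Kahn. Theorem 3 gives a constant ratio for every i.i.d. distribution. Section IV.2 shows that this constant cannot in general be replaced by $1+\varepsilon$.

The proofs repair a nearly perfect matching in an artificial model where cells come in bundles that differ in one vertex. In that model the repair is a bipartite matching problem. A comparison in the style of McDiarmid's clutter percolation theorem [15] then shows that independent cells do at least as well. Ferber [6] used McDiarmid's method for Hamilton cycles in hypergraphs. We also draw on the absorbing method [18] and on Montgomery's use of robustly matchable bipartite graphs [16].

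# CHAPTER II. A heuristic for the multi-index assignment problem

```
PROCEDURE HEUR_d
   Input:  the costs c_e and an integer d.
   Output: an assignment M.
BEGIN
   FOR each vertex v DO mark the d cheapest cells through v
   G_d <- the marked cells
   IF G_d contains an assignment
      THEN M <- a cheapest assignment in G_d
      ELSE M <- any assignment
END
```

We write $\mathrm{HEUR}_d$ for the cost of the output. In [12], rows and columns choose from disjoint portions of the matrix, which makes their choices independent. Here every vertex sees all of its cells, and the dependence is handled in Proposition 2.

# CHAPTER III. Probabilistic analysis of the heuristic

## III.1 The Poisson model and private points

Let $\Pi$ be a Poisson process of *points* $(e,w)$, where $e$ is a cell and $w\ge0$ is a *weight*, with intensity

$$n^{1-r}\lambda_e(w)\,dw,\qquad 1/\Lambda\le\lambda_e(w)\le\Lambda .$$

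The points at a vertex arrive at a rate between $1/\Lambda$ and $\Lambda$, independently for distinct vertices of one part. Let $w_e$ be the least weight of a point on $e$. We call $\Pi$ *uniform* if $\lambda\equiv1$, and then take $\Lambda=1$.

Both cost models can be generated from $\Pi$.

- For i.i.d. costs, take $\Pi$ uniform and $c_e=g(w_e)$ for a suitable nondecreasing $g$. Ties are broken by $w_e$.
- For $\Lambda$-regular costs, let $\lambda_e(w)$ be the hazard rate of $c_e$ at $w/n^{r-1}$ when $w\le n^{r-1}/\Lambda$, and 1 otherwise. We may then arrange that $c_e=w_e/n^{r-1}$ whenever either side is at most $1/\Lambda$. W.h.p. every vertex has $d$ points in this range.

In both cases we may assume that **the first $d$ points at each vertex lie on cells of $G_d$.**

Let $\Gamma(v)$ be the set of the first $12r$ points at $v$, and let $t_v$ be the weight of the last of them. For $S\subseteq V$, let $X(S)$ be the set of vertices of the points in $\bigcup_{v\in S}\Gamma(v)$. Thus $S\subseteq X(S)$ and $|X(S)|\le12r^2|S|$.

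For $v\in S$, a point of $\Gamma(v)$ is *private in $S$* if its vertices other than $v$ all lie outside $X(S\setminus\{v\})$.

## III.2 Some lemmas

These lemmas are proved in Appendix A. A *selection* from a collection of sets is a set formed by taking at most one element from each. Let $\mathcal P$ be a property of finite sets. All sets and properties are taken to be Borel.

**Lemma 1.** Let $Y_1,\dots,Y_k$ be independent finite random sets, and likewise $Y'_1,\dots,Y'_k$. Suppose that $\Pr(Y_j\cap A=\emptyset)\ge\Pr(Y'_j\cap A=\emptyset)$ for all $j$ and $A$. Then a selection with property $\mathcal P$ is at least as likely to exist for the $Y'_j$ as for the $Y_j$.

**Lemma 2.** Take a Poisson process of finite sets, called *bundles*, with finite total intensity. Let $\mu$ be a finite measure such that, for every $A$, the expected number of bundles meeting $A$ is at most $\mu(A)$. Then the probability that some selection from the bundles has $\mathcal P$ is at most the probability that some subset of a Poisson process of intensity $\mu$ has $\mathcal P$.

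From now on, $c_1$ is a sufficiently large absolute constant, $0<\rho\le\rho_0=10^{-6}\Lambda^{-4}r^{-9}$, and

$$m=\lfloor\rho n\rfloor,\qquad s=\Big\lfloor\frac{m}{200r^3}\Big\rfloor,\qquad \kappa=c_1r^3\log\frac1\rho,\qquad K=\lceil3r\Lambda^2\kappa\rceil .$$

**Lemma 3.** W.h.p., for every $S$ with $1\le|S|\le\rho_0n$, there are fewer than $4r|S|$ pairs $(v,p)$ such that $v\in S$, $p\in\Gamma(v)$ and $p$ is not private in $S$. The same holds if the sets $\Gamma(v)$ instead consist of $12r$ independent uniform draws of cells through $v$.

**Lemma 4.** Take a random bipartite graph with at most $n$ vertices on each side and edge probability $\kappa/m$. W.h.p., all sets $S,S'$ on opposite sides satisfy the following.

(a) If $1\le|S|=|S'|\le s$, fewer than $\kappa|S|/4$ edges join them.

(b) If $|S|,|S'|\ge s$, at least $\kappa|S||S'|/(2m)$ edges join them.

**Lemma 5.** Consider the points of weight at most $D$ in the uniform process.

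(a) If $0<x<1$ and $D\ge rx^{-r}$, then w.h.p. every box of order $\lceil xn\rceil$ contains one of them.

(b) If $r\ge4$ and $D\ge e^{r-1}$, then w.h.p. they contain a matching of size at least $(1-e^{-r/4})n$.

## III.3 Completing a nearly perfect matching

### III.3.1 Covering a small set

Assume the conclusion of Lemma 3, and let $|B|\le\rho_0n$. Every nonempty subset of $B$ has a vertex with a private point.

Start with $S=B$. Among the vertices that have a point private in $S$, remove one with least $t_v$, and record its lightest private point. Repeat until $S$ is empty. When there are no weights, make these choices in any fixed way.

Now go through $B$ in reverse order of removal, and take the recorded point of each vertex that is not yet covered. By privacy, the points taken are disjoint. We obtain a matching $\mathrm{Cov}(B)$ that covers $B$, lies inside $X(B)$ and has at most $|B|$ members.

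### III.3.2 Completion by random cells

Call a random family $\mathcal A$ of matchings *ample* if it is closed under taking subsets and has the following property. For each fixed box $W$ of order $n'\ge(1-4r\rho)n$, with probability $1-o(1)$ uniformly in $W$, some member of $\mathcal A$ lies inside $W$ and has size at least $n'-\rho n/4$.

**Proposition 1.** Suppose that some random data determine:

- an ample family $\mathcal A$;
- sets $\Gamma(v)$ that w.h.p. satisfy the conclusion of Lemma 3;
- a set $B_0\subseteq V$ with $|B_0|\le\rho n/(300r^2)$ w.h.p.

Given the data, let each $v\in V_1\setminus B_0$ draw $K$ cells, all draws being independent. Suppose that each draw equals any prescribed cell through $v$ avoiding $B_0$ with probability at least $\Lambda^{-2}n^{1-r}$.

Then w.h.p. there is an assignment $M\cup Q\cup\mathrm{Cov}(B)$, where $M\in\mathcal A$, the set $Q$ consists of at most $4r\rho n$ drawn cells, $|B|\le\rho n$, and $M$ and $Q$ avoid $B_0$.

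*Proof.* We first find $Q$ in an artificial model, independent of the data.

**Step 1: fans.** Fix sets $R_i\subseteq V_i$ of size $m$, with union $R$. For each $i$, generate a Poisson number, with mean $3m$, of independent *fans of type $i$*. A fan has a *stem*, which is one uniform vertex from each part other than $V_i$. It also has a *list*, which contains each vertex of $V_i$ independently with probability $\kappa/m$. Its bundle consists of the cells formed by the stem and one vertex of the list.

A fan is *clean* if its stem avoids $R$ and all other stems. W.h.p. there are $(3+o(1))m$ fans of each type. Given these numbers, a fan fails to be clean with probability at most $4r^2\rho<0.04$. Changing one stem changes the number of clean fans of any type by at most $2r$. By the bounded differences inequality, the number $f_i$ of clean fans of type $i$ lies in $[2.5m,4m]$ w.h.p. Lemma 4 applies to the graph joining the fans of type $i$ to the vertices in their lists.

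Put $f=\sum f_i$. In $V_i$, the number of vertices outside $R$ and the clean stems is $n-m-(f-f_i)\ge n-f+m$. Choose a box $W$ of order $n-f+m$ from these vertices. It is independent of the data, so w.h.p. it contains some $M\in\mathcal A$ with

$$|M|\ge n-f+m/2. \tag{2}$$

Assume that all these events hold, as well as those in the hypothesis.

**Step 2: exceptional vertices.** For $B\subseteq V$, let $F(B)$ be the set of clean fans whose stem avoids $X(B)$ and whose list has at least $\kappa/4$ vertices in $R\setminus X(B)$. Let $\Phi(B)$ consist of $B_0$ and the vertices that lie in fewer than $\kappa/4$ lists of $F(B)$. The map $\Phi$ is increasing.

Suppose $|B|\le m/(100r^2)$. Then $|X(B)|\le m/8$, so at most $m/8$ clean stems meet $X(B)$. Since $|R_i\setminus X(B)|\ge m/2$, Lemma 4(b) shows that fewer than $s$ fans of each type fail the condition on lists. Hence $F(B)$ omits at most $m/4$ clean fans, and has at least $2m$ fans of each type. By Lemma 4(b) again, fewer than $s$ vertices of each part lie in fewer than $\kappa/4$ of its lists. Thus

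$$|\Phi(B)|\le|B_0|+rs\le m/(100r^2).$$

Iterating $\Phi$ from the empty set therefore gives a fixed point $B\supseteq B_0$ of at most this size.

**Step 3: the assignment.** Delete from $M$ the at most $m/8$ cells that meet $X(B)$. By (2), we still have $|M|+|F(B)|\ge n$. Delete further cells until

$$|M|+|F(B)|+|\mathrm{Cov}(B)|=n.$$

The cells of $M$, the cells of $\mathrm{Cov}(B)$ and the stems of $F(B)$ are all disjoint. The set $U_i$ that they leave uncovered in $V_i$ has exactly as many elements as $F(B)$ has fans of type $i$. Also $U_i\cap B=\emptyset$ and $U_i\supseteq R_i\setminus X(B)$. So the bipartite graph between $U_i$ and these fans has minimum degree at least $\kappa/4$.

Suppose this graph has no perfect matching. By the König–Hall theorem, there are sets $S,S'$ on opposite sides, with no edge between them, such that $|S|+|S'|=|U_i|+1$ and $|S|\le|S'|$. Lemma 4(b) forces $|S|<s$. But then at least $\kappa|S|/4$ edges join $S$ to a set of size $|S|-1$, contrary to Lemma 4(a).

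The $r$ perfect matchings give a selection $Q$ from the bundles that completes the assignment. It avoids $B$ and has at most $4rm$ cells.

**Step 4: comparison.** Fix the data. Let $\mathcal P$ say of a set $Q$ of cells that it avoids $B_0$, has size at most $4r\rho n$, and forms an assignment with some $M$ and $\mathrm{Cov}(B)$ as in the statement.

A given cell lies in an expected number $3r\kappa n^{1-r}$ of bundles. By Lemma 2, we may replace the fans by a Poisson process with this intensity on each cell, without lowering the probability of finding a set with $\mathcal P$.

Discard the cells that meet $B_0$, and group the others by their vertex in $V_1$. Any matching is a selection from these groups. If a set $A$ has $a$ cells through $v$ that avoid $B_0$, the group of $v$ misses $A$ with probability

$$\exp(-3r\kappa an^{1-r})\ge(1-\Lambda^{-2}an^{1-r})^K .$$

By Lemma 1, we may replace each group by the $K$ draws of its vertex. Averaging over the data finishes the proof. ∎

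### III.3.3 Completion inside $G_d$

Let $0<\eta\le1$ and $t_0\ge K$, and put $t_1=t_0+8\Lambda K/\eta$. Declare each point of weight above $t_0$ *reserved*, independently with probability $\eta$.

**Proposition 2.** Let $\tau\ge t_1$ and $d\ge12r$, and suppose that a Poisson variable of mean $\Lambda\tau$ exceeds $d$ with probability at most $\rho^2$. Let the unreserved points determine an ample family $\mathcal A$ of matchings made of unreserved points of weight at most $\tau$.

Then w.h.p. $G_d$ contains an assignment $M\cup Q\cup\mathrm{Cov}(B)$, where $M\in\mathcal A$, $|B|\le\rho n$, and $Q$ consists of at most $4r\rho n$ points of weight at most $t_1$.

*Proof.* Call $v$ *late* if $t_v>t_0$. Call a point *free* if it is reserved and has no late vertex. Call $v\in V_1$ *slow* if it is not late and has fewer than $K$ free points of weight at most $t_1$. Call $v\in V_1$ *crowded* if it has more than $d$ points of weight at most $\tau$. Let $B_0$ consist of the late, slow and crowded vertices.

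A vertex is late with probability at most $e^{-t_0/(8\Lambda)}\le\rho^2$, and crowded with probability at most $\rho^2$. Lateness depends only on the points of weight at most $t_0$. Given these points, w.h.p. the free points at every vertex that is not late arrive at rate at least $\eta/(2\Lambda)$. Such a vertex expects at least $4K$ free points by weight $t_1$, so it is slow with probability at most $e^{-K}\le\rho^2$. By independence within each part, w.h.p.

$$|B_0|\le(r+3)\rho^2n\le\rho n/(300r^2).$$

Take as data all points that are not free, with their reservation marks, together with the weight and the $V_1$-vertex of each free point. These data determine $\mathcal A$ and $B_0$. They also determine every $\Gamma(v)$, because a point of $\Gamma(v)$ has weight at most $t_0$ or contains a late vertex.

Given the data, the cells of the free points are independent. A free point of weight $w$ at $v$ has law proportional to $\lambda_e(w)$ on the cells through $v$ with no late vertex. So Proposition 1 applies, with the first $K$ free points at each $v\in V_1\setminus B_0$ as the draws.

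The points of $M\cup Q$ have weight at most $\tau$ and their $V_1$-vertices are not crowded, so they lie in $G_d$. The points of $\mathrm{Cov}(B)$ lie in $G_d$ because $d\ge12r$. ∎

## III.4 Probability of a perfect matching in $G_d$

In this section the costs are i.i.d., so $\Pi$ is uniform. Put $\theta=e^{-r/5}$.

### III.4.1 Sufficient values of $d$

Let $\mathcal A$ be the family of matchings made of points of weight at most $D$. It is ample in each of the following cases.

**(A)** $r\ge2$, $\rho=\rho_0$ and $D=\max\{K,r(4/\rho)^r\}$. By Lemma 5(a), any maximal matching in $W$ will do.

**(B)** $r$ is large, $\rho=4e^{-r/4}$ and $D=(1+\theta)e^{r-1}$. The points in a box of order $n'$ form an instance of Lemma 5 with parameters $n'$ and $D(n'/n)^{r-1}\ge D(1-4r^2\rho)\ge e^{r-1}$. So part (b) applies.

Use Proposition 2 with $\eta=1$, $t_0=D$ and $\tau=D+8K$. In case (A) it applies for every large $d$. In case (B) we have $K=O(r^5)$, so $K\le D$ and $\tau\le(1+2\theta)e^{r-1}$. For $d\ge(1+3\theta)e^{r-1}$, the Poisson tail is at most $\exp(-\theta^2e^{r-1}/4)\le\rho^2$, as required.

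The $d$-out hypergraph can be coupled to contain $d$ independent uniform draws at each vertex. Use $12r$ draws for $\Gamma(v)$, another $K$ as the draws of Proposition 1, and $\lceil D/r\rceil$ more to form $\mathcal A$. Take $B_0=\emptyset$.

To see that this $\mathcal A$ is ample, give each Poisson point of weight at most $D$ to a random one of its vertices. A matching is a selection from the resulting groups. Lemma 1 applies because $e^{-xD/r}\ge(1-x)^{\lceil D/r\rceil}$ for $0\le x\le1$. Hence $d=12r+K+\lceil D/r\rceil$ suffices. In case (B) this is at most $(1+3\theta)e^{r-1}/r$.

### III.4.2 Insufficient values of $d$

In the $d$-out hypergraph, disjoint cells are present independently. The expected number of assignments is therefore at most $(n!)^{r-1}(rd\,n^{1-r})^n$. This tends to 0 if $rd<e^{r-1}$.

For $G_d$, we may take the costs uniform on $[0,1]$. Let $r$ be large and $d\le(1-3\theta)e^{r-1}$. Call a cell *cheap* if its cost is at most $p=(1-\theta)e^{r-1}n^{1-r}$. A vertex has fewer than $d$ cheap cells with probability at most $\exp(-\theta^2e^{r-1})$. So w.h.p. there are at most $e^{-r}n$ such vertices, and every cell of $G_d$ that is not cheap contains one of them.

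An assignment in $G_d$ would thus contain $j=\lceil(1-e^{-r})n\rceil$ cheap cells. The expected number of matchings of $j$ cheap cells is

$$\binom nj^r(j!)^{r-1}p^j\le\exp\big(n\,[\,r(r+1)e^{-r}-\theta/2+o(1)\,]\big)\to0 .$$

We have proved the following.

**Theorem 1.** *Let the costs be i.i.d. For every $r\ge2$ and all $d\ge d_0(r)$, both $G_d$ and the $d$-out hypergraph contain an assignment w.h.p. For all sufficiently large $r$, with $\theta=e^{-r/5}$:*

- *$G_d$ w.h.p. contains an assignment if $d\ge(1+3\theta)e^{r-1}$, and w.h.p. contains none if $d\le(1-3\theta)e^{r-1}$;*
- *the $d$-out hypergraph w.h.p. contains an assignment if $rd\ge(1+3\theta)e^{r-1}$, and w.h.p. contains none if $rd<e^{r-1}$.*

## III.5 The assignment sum for regular costs

Let $\eta$ be small in terms of $r$ and $\Lambda$, and put

$$\rho=\eta^{r+1},\qquad\varphi=\eta^2,\qquad\delta=5r^2\rho,\qquad t_0=K .$$

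We need an ample family of nearly optimal matchings. Restricting an optimal assignment to a box $W$ is not enough, because this loses more cells than Proposition 2 can restore. The missing cells will be recovered in a second artificial model.

### III.5.1 A penalized optimum

The process $\Pi$ contains a uniform process slowed by the factor $\Lambda$. By (1), the expected least weight of an assignment is at most $C_0n$, for some $C_0=C_0(r,\Lambda)\ge1$. Put $T=2C_0/\rho$, write $w(M)$ for the total weight of $M$, and define

$$Z=\min_M\big(w(M)+T(n-|M|)\big),\qquad z=\mathbb EZ\le C_0n .$$

The minimum is over matchings of points of weight at most $T$.

Changing the points at one vertex of $V_1$ changes $Z$ by at most $T$. Hence $Z=z+o(n)$ w.h.p. Dropping the cells of cost above $Tn^{1-r}$ from an optimal assignment shows that $n^{r-1}\mathrm{OPT}\ge Z$. Also $Z\ge\sum_{v\in V_1}\min\{1,\min_{e\ni v}w_e\}$, a sum of independent terms. Therefore, w.h.p.,

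$$n^{r-1}\mathrm{OPT}\ge z-o(n)\qquad\text{and}\qquad n^{r-1}\mathrm{OPT}\ge n/C. \tag{3}$$

Fix a box $W$ of order $n'\ge(1-4r\rho)n$. W.h.p. a minimizer for $Z$ has at least $n-\rho n$ points, and at most $4r^2\rho n$ of them leave $W$. So its restriction $M_W$ to $W$ satisfies

$$|M_W|\ge(1-\delta)n,\qquad w(M_W)\le z+\eta n\le2C_0n .$$

### III.5.2 Enlarging the matching

Put $b=4C_0$ and

$$L=\Big\lceil\frac{4\log(2r)}\rho\Big\rceil,\qquad T_1=\frac{2\Lambda b\varphi L}\eta,\qquad T_2=\frac{8\delta}\eta\Big(\frac{6r}\varphi\Big)^r .$$

Then $T,T_1,T_2\le C/\rho$, while $\delta T_1$ and $\delta T_2$ are $O(\eta)$.

Make a bundle from each point $(e,w)$ of $\Pi$ with $w\le T$. The bundle always contains the point itself. If $w\le b$, then with probability $\varphi$ we choose a uniform position $i$ and call the $i$-th vertex of $e$ *movable*. In that case we add $L$ *alternatives* to the bundle. Each replaces the movable vertex by an independent uniform vertex of $V_i$, and has an independent uniform weight in $[0,T_1]$.

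Add also an independent Poisson process of one-point bundles, of intensity $(\eta/2)n^{1-r}dw$ on each cell for $w\le T_2$.

The expected number of alternatives on a given cell is at most $\Lambda b\varphi Ln^{1-r}$. By the choice of $T_1$, the elements of all the bundles have intensity at most that of a Poisson process $\Pi^+$ with rates $\lambda_e(w)+\eta$.

At least $0.45n$ points of $M_W$ have weight at most $b$. So w.h.p. the points of $M_W$ have at least $\varphi n/(3r)$ movable vertices in each part. Scan the one-point bundles. Accept one as a *candidate* if all its vertices are among these movable vertices and lie in no earlier candidate.

Since $3\delta\le\varphi/(6r)$, each bundle is accepted with conditional probability at least $(\varphi/6r)^r$ until there are $3\delta n$ candidates. There are $(4+o(1))\delta n(6r/\varphi)^r$ bundles to scan, so this number is reached w.h.p.

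Now examine the candidates in turn, as long as the matching has size below $n'-\rho n/4$. The $r$ vertices of a candidate belong to $r$ different points of $M_W$, whose alternatives have not yet been inspected. With probability at least $1-re^{-\rho L/4}\ge1/2$, each of these points has an alternative whose new vertex is an uncovered vertex of $W$. If so, switch all $r$ points to such alternatives and add the candidate. The matching grows by one.

At most $\delta n$ successes are needed, and w.h.p. they occur. They add weight at most $\delta n(rT_1+T_2)=O(\eta n)$. The final matching is a selection from the bundles. By Lemma 2, w.h.p. $\Pi^+$ contains a matching inside $W$ with

$$\text{size}\ge n'-\rho n/4,\qquad\text{total weight}\le z+C\eta n,\qquad\text{all weights}\le C/\rho. \tag{4}$$

All these estimates are uniform in $W$.

### III.5.3 Returning to the original costs

Let $H_e(w)=\int_0^w\lambda_e$. For $\eta\le1/2$,

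$$(1-\eta)H_e\big((1+4\Lambda^2\eta)w\big)\ge(1-\eta)\big(H_e(w)+4\Lambda\eta w\big)\ge H_e(w)+\eta w .$$

The unreserved points have rates at least $(1-\eta)\lambda_e$. A change of time on each cell therefore couples them with $\Pi^+$ so that no weight grows by a factor above $1+4\Lambda^2\eta$. Since $z\le C_0n$, statement (4) holds for the unreserved points with a larger $C$. Thus the unreserved matchings that obey its two weight bounds form an ample family.

Apply Proposition 2 with $\tau=C/\rho$ and $d\ge6\Lambda\tau$. The Poisson tail is at most $2^{-d}\le\rho^2$. Independence within each part gives $\sum_vt_v^2\le Cn$ w.h.p. The three pieces of the assignment satisfy

$$w(M)\le z+O(\eta n),$$

$$w(Q)\le4r\rho nt_1=O\big(\eta^r\log(1/\eta)\,n\big),$$

$$w(\mathrm{Cov}(B))\le\sum_{v\in B}t_v\le(\rho n\cdot Cn)^{1/2}=O\big(\eta^{(r+1)/2}n\big).$$

The total is at most $z+O(\eta n)$. Given a large $d$, we may take $\eta=Cd^{-1/(r+1)}$. Comparing with (3) gives the main result.

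**Theorem 2.** *For every $r\ge2$ and $\Lambda$ there are $d_0$ and $C$ with the following property. If the costs are $\Lambda$-regular and $d\ge d_0$ is fixed, then w.h.p. $G_d$ contains an assignment and*

$$\mathrm{HEUR}_d\le\big(1+Cd^{-1/(r+1)}\big)\,\mathrm{OPT}.$$

## III.6 The assignment sum for an arbitrary distribution

Let the costs be i.i.d., and take the assignment $M\cup Q\cup\mathrm{Cov}(B)$ from case (A) of section III.4.1. Let $N(t)$ count its points of weight above $t$. Let $I(t)$ count the vertices that have no point of weight at most $t$. Every assignment has at least $I(t)/r$ cells with $w_e>t$. We shall prove that, w.h.p.,

$$N(t)\le C\,I(t)\quad\text{for all }t\ge0. \tag{5}$$

### III.6.1 Heavy points

Say that $u$ and $v$ *touch* if $X(\{u\})$ meets $X(\{v\})$. Let $J_t$ be the set of vertices $v$ with $t_v>t$ for which some vertex touches both $v$ and a different vertex $v'$ with $t_{v'}>t$. We claim that

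$$N(t)\le I(t)+2|J_t|\qquad(t\ge\tau). \tag{6}$$

A point counted by $N(t)$ belongs to $\mathrm{Cov}(B)$ and was recorded by a vertex $v$ with $t_v>t$. At most $I(t)$ of these points are the first point of their vertex. For each of the others, the first point of $v$ was not private, so $v$ touches another vertex that was present when $v$ was removed.

Let $B'$ be the current set just before the first removal of a vertex with $t_v>t$. Put $U=\{u\in B':t_u\le t\}$. By the removal rule, no vertex of $U$ has a point private in $B'$.

Let $U'$ be the set of vertices of $B'\setminus(U\cup J_t)$ that touch $U$. A vertex touches at most one member of $U'$, so $|U'|\le|U|$. The set $S=U\cup U'\cup(J_t\cap B')$ contains every vertex of $B'$ that touches $U$. Hence no vertex of $U$ has a point private in $S$, and Lemma 3 gives

$$12r|U|\le4r\big(2|U|+|J_t|\big).$$

Thus $|U'|\le|U|\le|J_t|$. Each vertex left to be counted lies in $J_t\cup U'$, which proves (6).

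### III.6.2 The size of $J_t$

A vertex $v\in J_t$ is joined to its partner $v'$ by a chain of at most four distinct points $(e_i,w_i)$, each lying in some $\Gamma(u)$. Consequently $\max_{u\in e_i}t_u\ge w_i$ for each $i$. These inequalities, and $t_v,t_{v'}>t$, remain true when the chain is deleted from $\Pi$.

For fixed distinct $v,v'$ and a fixed cell $e$, Poisson tail bounds give

$$\Pr(t_v,t_{v'}>t)\le Ce^{-1.9t},\qquad\Pr\Big(\max_{u\in e}t_u\ge w\Big)\le Ce^{-w/2}.$$

By Hölder's inequality, all the inequalities hold together with probability at most $Ce^{-1.7t}\prod_ie^{-w_i/80}$. There are $rn$ choices for $v$, at most $rn^{r-1}$ for each successive cell, and at most $r$ for $v'$. The Mecke formula [13] yields

$$\mathbb E|J_t|\le Cne^{-1.7t}.$$

We deduce that, w.h.p.,

$$|J_j|\le Cne^{-1.5j}\quad\text{for every integer }j\ge0. \tag{7}$$

For $j\ge0.1\log n$, this follows from Markov's inequality and a union bound.

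For smaller $j$, discard the points of weight above $\log^2n$. This can only shrink $J_j$, and w.h.p. leaves it unchanged. Adding one point now affects membership in $J_j$ only for vertices within distance four of that point. The number of these has second moment $(\log n)^{O(1)}$. The Poincaré inequality for Poisson processes [13] bounds the variance of $|J_j|$ by $n(\log n)^{O(1)}$. Since $ne^{-1.5j}\ge n^{0.85}$, Chebyshev's inequality completes the proof of (7).

Chernoff's bound, applied within $V_1$, shows that w.h.p. $I(j+1)\ge ne^{-j-1}/2$ for all integers $0\le j\le0.7\log n$. For larger $j$, (7) forces $J_j=\emptyset$. Both $I(t)$ and $|J_t|$ are nonincreasing, so $|J_t|\le C\,I(t)$ for all $t$. With (6), this proves (5) for $t\ge\tau$. For $t<\tau$, use $N(t)\le n\le C\,I(\tau)\le C\,I(t)$.

Finally, $c_e=g(w_e)$ with $g$ nondecreasing, so (5) also compares the numbers of cells above any cost level $y$. Integrating over $y$ compares the assignment sums.

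**Theorem 3.** *For every $r\ge2$ there are $d_0$ and $C$ with the following property. Let $d\ge d_0$, and let the costs be i.i.d. with any nonnegative distribution, which may depend on $n$. Then w.h.p. $G_d$ contains an assignment $A$ such that*

$$|\{e\in A:c_e>y\}|\le C\,|\{e\in A':c_e>y\}|$$

*for every assignment $A'$ and every $y$. In particular, $\mathrm{HEUR}_d\le C\cdot\mathrm{OPT}$, and $A$ minimizes the largest cost used.*

# CHAPTER IV. Complexity and bad instances

## IV.1 Time complexity

With linear-time selection, $G_d$ is built in $O(n^r)$ time, which is linear in the input. It has at most $rdn$ cells. For $r=2$, the remaining step is a sparse bipartite matching problem. For $r\ge3$, that step is NP-hard in the worst case. Our proofs supply no efficient search procedure, since Lemmas 1 and 2 only compare probabilities of existence.

## IV.2 A bad distribution for the heuristic

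Let $r=2$, and let each cost be 0 with probability $a/n$ and 1 otherwise. Then OPT is $n$ minus the matching number of the graph of zeros. By the Karp–Sipser formula (see [3]), for large $a$, w.h.p.

$$\mathrm{OPT}=\big(e^{-a}+O(a^2e^{-2a})\big)n .$$

Each part has $(e^{-a}+o(1))n$ vertices with no zero entry. Each of these chooses $d$ uniformly random partners, so at most $(2de^{-2a}+o(1))n$ cells of $G_d$ join two of them. Every assignment in $G_d$ therefore costs at least

$$\big(2e^{-a}-2de^{-2a}-o(1)\big)n .$$

For any fixed $d$, the ratio of these two expressions tends to 2 as $a\to\infty$. Thus Theorem 2 needs some condition on the distributions.

# CHAPTER V. Conclusion

For regular random costs and any fixed number of indices, a constant number of entries per vertex preserves the optimum up to any prescribed relative error. Table 1 compares the guarantees. We have not determined the best dependence on $d$ in Theorem 2 or the best constant in Theorem 3.

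**Table 1. Guarantees with a constant number of entries per vertex.** All but the first hold w.h.p.

| Source | Indices | Model | Guarantee |
|---|---|---|---|
| Lai [12] | 2 | uniform costs | expected sum below 6 |
| Devlin and Kahn [5] | any $r$ | $d$-out | fractional assignment |
| Theorem 1 | any $r$ | i.i.d. costs or $d$-out | assignment, with $d$ asymptotically sharp in $r$ |
| Theorem 2 | any $r$ | $\Lambda$-regular costs | ratio $1+O(d^{-1/(r+1)})$ |
| Theorem 3 | any $r$ | any i.i.d. nonnegative costs | constant ratio, optimal bottleneck |

# APPENDIX A. Proofs of lemmas

**Proof of Lemma 1.** Replace $Y_j$ by $Y'_j$ one index at a time, conditioning on the other sets. If these already have a selection with $\mathcal P$, nothing changes. Otherwise let $A$ be the set of elements that extend one of their selections to a set with $\mathcal P$. Success then means that the $j$-th set meets $A$, which is at least as likely for $Y'_j$ as for $Y_j$. ∎

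**Proof of Lemma 2.** Distribute the bundles at random into $k$ groups, and let $Y_j$ be the union of group $j$. The $Y_j$ are independent, and $\Pr(Y_j\cap A=\emptyset)\ge e^{-\mu(A)/k}$. Apply Lemma 1 with independent Poisson processes $Y'_j$ of intensity $\mu/k$, whose union has intensity $\mu$. As $k\to\infty$, the probability that two bundles share a group tends to 0. ∎

**Proof of Lemma 3.** Fix $S$ with $|S|=j$. Reveal the at most $12rj$ points of $\bigcup_{v\in S}\Gamma(v)$ in order of weight. A vertex is *seen* if it lies in $S$ or in an earlier point. A point is a *repeat* if it contains two seen vertices.

A repeat occurs in at most $r$ pairs $(v,p)$. Any other point occurs in one pair, and is private unless a vertex first seen in it lies in a later repeat. So the number of pairs that are not private is at most $2r$ times the number of repeats.

Let $A$ be the set of vertices of $S$ that still have fewer than $12r$ points. Given its weight $w$, the next point has law proportional to $\lambda_e(w)$ on the cells meeting $A$. There are at least $|A|n^{r-1}/r$ such cells, and at most $12r^2j|A|n^{r-2}$ of them give repeats. The conditional probability of a repeat is thus at most $12\Lambda^2r^3j/n$. The same bound holds for independent draws, revealed in any order.

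The probability that some $S$ of size $j$ has at least $2j$ repeats is at most

$$\binom{rn}j\binom{12rj}{2j}\Big(\frac{12\Lambda^2r^3j}n\Big)^{2j}\le\Big(\frac{2\cdot10^5\Lambda^4r^9j}n\Big)^j .$$

The sum over $1\le j\le\rho_0n$ is $o(1)$. ∎

**Proof of Lemma 4.** (a) For $j\le s$ we have $4ej/m\le(j/m)^{1/2}$. When $c_1$ is large, the probability of a failure with sets of size $j$ is at most

$$\Big(\frac{en}j\Big)^{2j}\Big(\frac{4ej}m\Big)^{\kappa j/4}\le\Big[\Big(\frac{2e}\rho\Big)^2\Big(\frac jm\Big)^{\kappa/8-2}\Big]^j\le\Big(\frac jm\Big)^j .$$

The sum over $1\le j\le s$ is $o(1)$.

(b) By Chernoff's bound, the probability of a failure with $|S|=|S'|=s$ is at most $(en/s)^{2s}\exp(-\kappa s^2/(8m))$. This is $o(1)$ when $c_1$ is large. The statement for larger sets follows by averaging over their subsets of size $s$. ∎

**Proof of Lemma 5.** (a) The probability of an empty box is at most $2^{rn}e^{-Dx^rn}=o(1)$.

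(b) We combine a second moment estimate with concentration, as in Frieze [8]. It suffices to take $D=e^{r-1}$. Let $Y$ count the sets of $n$ disjoint points. Classifying pairs of such sets by the number $j$ of shared points gives

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}=\sum_{j=0}^n\binom nj\Big(\frac{n^j(n-j)!}{n!}\Big)^{r-1}D^{-j}.$$

By Stirling's formula, the term with $j=xn$ is $\exp(nh(x)+O(\log n))$, where

$$h(x)=-x\log x+(r-2)(1-x)\log(1-x).$$

For $x\ge1/2$ we have $h(x)\le(1-x)(1-2\log2)\le0$. For $x\le1/2$ we have

$$h(x)\le x\Big(\log\frac1x-\frac{r-2}2\Big)\le e^{-r/2}.$$

Hence $\Pr(Y>0)\ge\exp(-e^{-r/2}n-o(n))$.

Let $\nu$ be the size of a largest matching. Changing the points at one vertex of $V_1$ changes $\nu$ by at most 1. So each tail of $\nu$ at distance $u$ from its mean has probability at most $e^{-2u^2/n}$. The upper tail, applied to the event $\nu=n$, gives

$$n-\mathbb E\nu\le\big(e^{-r/4}/\sqrt2+o(1)\big)n .$$

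The lower tail now gives the claim. ∎

# REFERENCES

1. D. J. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* 18, 2001.
2. D. Avis and C. W. Lai. The probabilistic analysis of a heuristic for the assignment problem. *SIAM J. Computing* 17, 1988.
3. C. Bordenave, M. Lelarge and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields* 157, 2013.
4. C. Cooper, A. Frieze, M. Molloy and B. Reed. Perfect matchings in random r-regular, s-uniform hypergraphs. *Combin. Probab. Comput.* 5, 1996.
5. P. Devlin and J. Kahn. Perfect fractional matchings in k-out hypergraphs. arXiv:1703.03513, 2017.
6. A. Ferber. Closing gaps in problems related to Hamilton cycles in random graphs and hypergraphs. arXiv:1502.01399, 2015.
7. K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021; arXiv:1910.13433.
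8. A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
9. A. Frieze and G. B. Sorkin. Efficient algorithms for three-dimensional axial and planar random assignment problems. *Random Structures Algorithms* 46, 2015.
10. A. Johansson, J. Kahn and V. Vu. Factors in random graphs. *Random Structures Algorithms* 33, 2008.
11. J. Kahn. Hitting times for Shamir's problem. *Trans. Amer. Math. Soc.* 375, 2022.
12. C. W. Lai. *A Heuristic for the Assignment Problem and Related Bounds.* M.Sc. thesis, McGill University, 1981.
13. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
14. O. C. Martin, M. Mézard and O. Rivoire. Random multi-index matching problems. arXiv:cond-mat/0507180, 2005.
15. C. McDiarmid. General percolation and random graphs. *Adv. Appl. Probab.* 13, 1981.
16. R. Montgomery. Spanning trees in random graphs. *Adv. Math.* 356, 2019.
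17. B. Pittel and R. S. Weishaar. The random bipartite nearest neighbor graphs. *Random Structures Algorithms* 15, 1999.
18. V. Rödl, A. Ruciński and E. Szemerédi. A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* 15, 2006.
19. D. W. Walkup. On the expected value of a random assignment problem. *SIAM J. Computing* 8, 1979; and Matchings in random regular bipartite digraphs. *Discrete Math.* 31, 1980.
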